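\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large \bf Exact Smoothness Thresholds for Training}

\vspace{5pt}

{\Large \bf in Relative Optimization Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In Konnov's relative optimization problems, a system makes only those moves
which its utility estimates justify, and summability of the over-estimates
serves as a convergence condition. We ask when this summability can be
obtained by training, if the utility is observed only at visited states and
the trajectory must approach a state that is relatively optimal for the true
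utility. Let the utility belong to a known H\"older ball of smoothness $s$ on
the $n$-dimensional cube, $n\geq 2$, and let moves within a fixed radius be
free. Then such training is possible if and only if $s>\sqrt n$. For
$1<s<\sqrt n$, the least worst-case sum of over-estimates needed to reach an
$\varepsilon$-solution has order $\varepsilon^{1-n/s^{2}}$. If each move costs
its length and the H\"older constant is large enough, the exact condition is
$s>n/(n+1)$. The lower bounds hold for randomized strategies, and the upper
bounds are attained by deterministic ones.
\end{abstract}

\section{Introduction}\label{sc:1}

A decision maker who does not know the utility of the available states has to
learn it by moving, and some of the moves turn out to be mistakes. Konnov
\cite{Kon19,Kon20} modeled such systems by relative optimization problems. At
each state the system has estimates of the utility in a trust region, and it
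makes a move only if the estimated gain covers the cost. The convergence
conditions in \cite{Kon20} require that the over-estimates, or their excess
over the costs, tend to zero or be summable along trajectories. Summability is
used there to obtain convergence of the whole trajectory; see condition (C4)
and the second theorem of \cite{Kon20}. It also ensures that the mistakes have
a finite total price. Training along the trajectory is suggested in
\cite[Section 4]{Kon20} as a source of decay of the errors, but the estimates
themselves are taken as given. It is therefore natural to ask how far
summability can be turned from an assumption into a conclusion.

The closest results known to us concern cumulative regret in noise-free
optimization, that is, the sum of the gaps between the maximal and the observed
values. For Mat\'ern kernel classes of smoothness $s$ in dimension $n$, this
regret can be kept bounded if $s>n$ \cite{Iwa25} and grows polynomially if
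$s<n$ \cite{LS24}; the question was posed in \cite{Vak22}. When moves are free,
regret dominates the sum of the decreases of the utility, which is the quantity
that matters here. Bandit problems with movement costs \cite{KLM17} are also
related, but their penalty is a known metric, whereas ours depends on the
unknown function.

In this paper, we answer the question for H\"older balls of known smoothness
$s$ on $[0,1]^{n}$ and trust regions of a fixed radius. For free moves and
$n\geq2$, the critical smoothness is $\sqrt n$ rather than $n$. Above this
value, a method that advances along many paths in parallel and orders its visits
by predicted utility has bounded total loss (Theorem \ref{thm:1}). At and below
it, every strategy that always approaches a solution has infinite loss on some
utility (Theorem \ref{thm:2}). For $1<s<\sqrt n$, the same method reaches an
$\varepsilon$-solution with a loss of the optimal order
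$\varepsilon^{1-n/s^{2}}$ (Theorem \ref{thm:3}). For costs equal to the
distance and a sufficiently large H\"older constant, the critical smoothness is
$n/(n+1)$ (Theorem \ref{thm:4}). The number of moves is not restricted in any of
these results.

We use three familiar devices: elimination of unpromising regions
\cite{Piy72,Mun11}, hiding a bump in an unvisited cube \cite{Nov88}, and the
perturbation scheme of Borwein and Preiss \cite{BP87}. The exponent $\sqrt n$
comes from two further ingredients, the ordered visits of Lemma \ref{lm:2} and
the random barriers of Lemma \ref{lm:4}.

\section{Problem Formulations}\label{sc:2}

Throughout, $\|\cdot\|$ is the maximum norm and $[t]_{+}=\max\{t,0\}$. For
$s>0$, set $d=\lceil s\rceil-1$. The H\"older ball $H^{s}(L)$ consists of the
functions on $[0,1]^{n}$ whose partial derivatives of orders $0,\ldots,d$ are
bounded by $L$ in absolute value and whose derivatives of order $d$ are
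H\"older continuous with exponent $s-d$ and constant $L$. The least such $L$ is
called the H\"older norm. The following assumptions are in force in all the
sections.

\medskip
\noindent
{\bf (H1)} {\em The set of states is $X=[0,1]^{n}$, the initial state
$z^{0}\in X$ is given, and the trust regions are
$D(x)=\{y\in X \mid \|y-x\|\leq r\}$ with $r\in(0,1]$.}

\medskip
\noindent
{\bf (H2)} {\em The utility $u$ belongs to $H^{s}(L)$, where $s>0$ and $L>0$
are known.}
\medskip

The case $r=1$ permits arbitrary moves. The letter $C$ stands for positive
constants that depend only on $n,s,L,r$ and may change from line to line. Given
a cost $c(x,y)\geq0$, the precise pure expenses of a move are
$$
e(x,y)=u(x)+c(x,y)-u(y).
$$

\noindent {\bf Problem (P)} {\em Find $x^{*}\in X$ such that
$e(x^{*},y)\geq0$ for all $y\in D(x^{*})$.}
\medskip

This is Problem (P1) of \cite{Kon20} for the true utility. The true utility is
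needed in the definition because a learner could otherwise make every state a
solution by choosing pessimistic estimates. We call $x$ an
{\em $\varepsilon$-solution} if $e(x,y)\geq-\varepsilon$ for all $y\in D(x)$.

A {\em strategy} chooses $z^{k+1}\in D(z^{k})$ as a measurable function of
$u(z^{0}),\ldots,u(z^{k})$ and, possibly, of a random seed. It is
{\em reliable} if, for each $u\in H^{s}(L)$, almost surely at least one limit
point of $\{z^{k}\}$ solves {\bf (P)}. Its {\em loss} up to time $T\leq\infty$
is
$$
\Lambda_{T}=\sum_{k<T}[e(z^{k},z^{k+1})]_{+}.
$$

Let us relate the loss to over-estimates. Suppose that a training procedure
supplies an estimate $\varphi_{k}$ of $u(z^{k+1})$ before each move. The dynamic
Problem (P2) of \cite{Kon20} admits the move only if
$\varphi_{k}\geq u(z^{k})+c(z^{k},z^{k+1})$. The over-estimate then satisfies
$$
b_{k}=[\varphi_{k}-u(z^{k+1})]_{+}\geq[e(z^{k},z^{k+1})]_{+},
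$$
with equality for $\varphi_{k}=u(z^{k})+c(z^{k},z^{k+1})$. Hence $\Lambda_{T}$
is the least sum of over-estimates with which the trajectory can be followed. A
lower bound for the loss thus applies to every descent method combined with
every training procedure. An upper bound gives summability along the generated
trajectory; we make no claim about other feasible trajectories.

\section{The Ordered Search Method and Its Convergence}\label{sc:3}

In this section, $c\equiv0$ and $s>1$. We first show that local information is
almost free.

\begin{lemma}\label{lm:1}
There is a constant $C_{0}$ with the following property. For any current state
$z$ and any $\zeta\in(0,r]$, a strategy can make finitely many moves within
distance $\zeta$ of $z$, return to $z$ with loss at most $\zeta$, and find a
polynomial $P$ of degree at most $d$ with rational coefficients such that
$$
|u(y)-P(y)|\leq C_{0}\|y-z\|^{s}+\zeta \quad \forall y\in X.
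$$
\end{lemma}
{\bf Proof.}
The Taylor polynomial $P_{z}$ of degree $d$ at $z$ satisfies
$|u(y)-P_{z}(y)|\leq C_{0}\|y-z\|^{s}$. For small $\rho>0$, visit the points
$z+\rho(\pm i_{1},\ldots,\pm i_{n})$, where $i_{1},\ldots,i_{n}$ are
non-negative integers with sum at most $d$, and the sign in each coordinate is
fixed so that the points lie in $X$. The loss, including the return, is
$O(\rho)$. The observed values determine a unique interpolating polynomial $P$
of degree at most $d$. The polynomial $x\mapsto(P-P_{z})(z+\rho x)$ is
$O(\rho^{s})$ at interpolation nodes that do not depend on $\rho$, so its
coefficients are $O(\rho^{s})$. Therefore $|P-P_{z}|=O(\rho^{s-d})$ on $X$.
These bounds are uniform over $H^{s}(L)$. Since $s>d$, it remains to take $\rho$
small and round the coefficients.
\QED

We call this procedure an {\em examination} of $z$ with tolerance $\zeta$. The
next lemma shows that $N$ new states can be visited with a loss proportional to
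$N^{1/s}$.

\begin{lemma}\label{lm:2}
Let $G\subseteq X$ contain the current state and have diameter at most $r$, and
let $|u(x)-u(y)|\leq A$ for $x,y\in G$. Suppose that at most $N$ paths in $G$
are given, each of length at most $\ell>0$ and each starting at a state visited
earlier. Then a strategy can visit and examine all their endpoints, with any
sufficiently small tolerance $\zeta$, with loss at most
$$
CN^{1/s}(A+\ell^{s}).
$$
It leaves $G$ only during examinations.
\end{lemma}
{\bf Proof.}
Set $m=\lceil N^{1/s}\rceil$ and take $\zeta\leq\min\{r,(\ell/m)^{s}\}$. Divide
the $i$-th path into $m$ arcs of equal length by points
$y^{i,0},\ldots,y^{i,m}$. We make rounds $t=0,\ldots,m$. In round $t$, we visit
all the points $y^{i,t}$ in non-decreasing order of their predicted utilities
and examine each of them on arrival. For $t=0$, the prediction is the known
value. For $t\geq1$, it is given by the polynomial found at $y^{i,t-1}$. By
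Lemma \ref{lm:1}, its error is at most $\eta=(C_{0}+1)(\ell/m)^{s}$.

All the moves are feasible because of the bound on the diameter of $G$. The
first move of a round loses at most $A$. Each later move between paths loses at
most $2\eta$, since the predictions do not decrease. Each examination loses at
most $\eta$. A round therefore loses at most
$A+3N\eta\leq A+3(C_{0}+1)\ell^{s}$, and there are $m+1\leq3N^{1/s}$ rounds.
\QED

The paths will be supplied by the following known property of semi-algebraic
sets; see \cite[Chapter 4]{YC04} and also \cite{DK06}.

\begin{proposition}\label{pro:1}
There is a number $K=K(n,d)\geq1$ such that, for each polynomial $P$ of degree
at most $d$ and each closed cube $Q\subset\mathbb{R}^{n}$ of side $h$, the set
$\{y\in Q\mid P(y)\geq0\}$ has at most $K$ connected components, and any two
points of one component are joined in it by a path of length at most $Kh$.
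\end{proposition}

Set $h_{j}=2^{-j}$ and $a_{j}=\kappa h_{j}^{s}$. Here we take the least
$j_{0}\geq0$ with $h_{j_{0}}\leq r$ and fix $\kappa\geq C_{0}+1$ such that
$8a_{j_{0}}\geq2L$. A {\em $j$-cube} is a closed dyadic cube in $X$ of side
$h_{j}$, and the $j_{0}$-cubes are called {\em blocks}. A {\em $j$-piece} is a
component as in Proposition \ref{pro:1} for some $j$-cube. An {\em $r$-chain} is
a finite sequence of points with consecutive distances at most $r$.

\medskip
\noindent {\bf Method (OSM).}
Visit one point in each block and set $E_{j_{0}}=X$, regarded as the union of
the blocks. At stage $j=j_{0},j_{0}+1,\ldots$, we have a set $E_{j}$, which is a
finite union of $j$-pieces, and perform three operations.
\begin{enumerate}
\item For each $(j+1)$-cube $Q$ that meets $E_{j}$, visit and examine a point of
$Q\cap E_{j}$. This gives a polynomial $P_{Q}$ with $|u-P_{Q}|\leq a_{j+1}$ on
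$Q$.
\item Let $M$ be the largest value of $P_{Q}(y)$ over these cubes and $y\in Q$,
and let it be attained at $\hat y$. Set
$$
F=\bigcup_{Q}\{y\in Q\mid P_{Q}(y)\geq M-6a_{j+1}\}.
$$
Let $E_{j+1}$ consist of the points joined to $\hat y$ by $r$-chains in $F$. It
is a union of components of the displayed sets, which we take as its pieces.
\item Visit one point in each piece of $E_{j+1}$, and then go to $\hat y$.
\end{enumerate}
The visits in operations 1 and 3 are made block by block by means of Lemma
\ref{lm:2}, as specified in Step 2 below. All the tolerances at stage $j$ are at
most $h_{j+1}^{s}$.
\medskip

The choices in the method depend only on finitely many rational polynomials and
on the order of finitely many observed values. They can therefore be fixed in
advance, and (OSM) is a deterministic strategy.

\begin{theorem}\label{thm:1}
Let {\bf (H1)}--{\bf (H2)} hold with $c\equiv0$ and $s>1$. Then all the limit
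points of the trajectory of (OSM) solve {\bf (P)}, and
$[e(z^{k},z^{k+1})]_{+}\to0$. Moreover:

(i) if $s>\sqrt n$, then $\Lambda_{\infty}\leq C$;

(ii) if $s<\sqrt n$, then for each $\varepsilon\in(0,1)$ the method reaches an
$\varepsilon$-solution with loss at most $C\varepsilon^{1-n/s^{2}}$.
\end{theorem}
{\bf Proof.}
Set $u_{j}=\max_{E_{j}}u$. We show by induction that the following properties
hold at the start of stage $j$:
\begin{enumerate}
\item[(a)] any two points of $E_{j}$ are joined by an $r$-chain in $E_{j}$, the
current state lies in $E_{j}$, and each piece of $E_{j}$ contains a visited
state;
\item[(b)] $u\geq u_{j}-8a_{j}$ on $E_{j}$;
\item[(c)] $u(y)<u_{j}-4a_{j}$ if $y\in X\setminus E_{j}$ and
${\rm dist}(y,E_{j})\leq r$.
\end{enumerate}
For $j=j_{0}$, they follow from the initialization and the choice of $\kappa$.

\textit{Step 1: We have $E_{j+1}\subseteq E_{j}$, and (b), (c) hold for $j+1$.} \\
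Write $a=a_{j+1}\leq a_{j}/2$. The cubes in operation 1 cover $E_{j}$ and lie
within distance $r$ of it. By (c), the maximum of $u$ on their union is $u_{j}$,
so $|M-u_{j}|\leq a$. On $F$ we have
$$
u\geq M-7a\geq u_{j}-8a\geq u_{j}-4a_{j}.
$$
Hence (c) gives $F\subseteq E_{j}$. Consequently,
$$
u_{j}\geq u_{j+1}\geq u(\hat y)\geq M-a\geq u_{j}-2a,
$$
and (b) follows for $j+1$. Next, let $y\in X\setminus E_{j+1}$ be within
distance $r$ of $E_{j+1}$. Then $y\notin F$. If $y\in E_{j}$, we get
$u(y)<M-5a\leq u_{j+1}-4a$. Otherwise, (c) gives
$u(y)<u_{j}-8a\leq u_{j+1}-6a$. This proves (c) for $j+1$.

\textit{Step 2: Stage $j$ can be performed with loss at most $Ch_{j}^{s-n/s}$.} \\
Each of operations 1 and 3 has at most $N=Kh_{j+1}^{-n}$ targets, and they all
lie in $E_{j}$. By (a) and Proposition \ref{pro:1}, each target is joined to a
visited state by a path of length at most $Kh_{j}$ in one piece of $E_{j}$, and
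hence in one block. For each block $B$ with such paths, go to $G=E_{j}\cap B$
along a shortest $r$-chain in $E_{j}$ and apply Lemma \ref{lm:2} with
$A=8a_{j}$ and $\ell=Kh_{j}$. The final passage to $\hat y$ also follows a
shortest $r$-chain in $E_{j}$.

A chain with the fewest points has at most two of them in each block, since
blocks have diameter at most $r$. By (b), it loses at most $Ca_{j}$. The number
of blocks is fixed, so the whole stage loses at most
$CN^{1/s}h_{j}^{s}\leq Ch_{j}^{s-n/s}$. After the stage, (a) holds for $j+1$.

\textit{Step 3: The assertions of the theorem hold.} \\
If $x\in E_{j}$ and $y\in D(x)$, then (b) and (c) give
$u(y)\leq u_{j}\leq u(x)+8a_{j}$. Thus each point of $E_{j}$ is an
$8a_{j}$-solution. Stage $j$ is finite and stays within distance $h_{j}$ of
$E_{j}$. All the limit points therefore belong to $\bigcap_{j}E_{j}$ and solve
{\bf (P)}. Each move at stage $j$ either joins two points of $E_{j}$ or is part
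of an examination, so it loses at most $8a_{j}$, which tends to zero.

If $s>\sqrt n$, the bounds of Step 2 are summable, which gives (i). If
$s<\sqrt n$, take the first $j\geq j_{0}$ with $8a_{j}\leq\varepsilon$. Stage
$j$ starts at an $\varepsilon$-solution, and the preceding loss is at most
$Ch_{j}^{s-n/s}\leq C\varepsilon^{1-n/s^{2}}$.
\QED

\section{Necessity of the Smoothness Condition}\label{sc:4}

We now show that no strategy improves on Theorem \ref{thm:1}. The utility will
contain many cubes whose centers have to be inspected, and each center will be
surrounded by a barrier. Short moves through a barrier must follow its
oscillations. Different barriers oscillate in disjoint ranges of utility, so
these losses cannot be shared between them. Long moves may land on rare random
pits, which make them just as expensive on average.

We begin with a general observation on random utilities
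\begin{equation}\label{eq:1}
u=\bar u-\sum_{\nu}\xi_{\nu}\phi_{\nu}.
\end{equation}
Here $\bar u$ and the countably many $\phi_{\nu}\geq0$ are fixed continuous
functions, and every realization belongs to $H^{s}(L)$. The variables
$\xi_{\nu}\in\{0,1\}$ are independent of each other and of the seed, and
$p_{\nu}=\Pr(\xi_{\nu}=1)\leq1/2$. For a given strategy, let $\mathcal{F}_{k}$
be generated by the seed and $u(z^{0}),\ldots,u(z^{k})$. Set
$$
\Delta_{k}=|u(z^{k+1})-u(z^{k})|,\qquad
V_{T}=\sum_{k<T}\Delta_{k},\qquad
W_{T}=\sum_{k<T}\EE[\Delta_{k}\mid\mathcal{F}_{k}].
$$
The total increase and the total decrease of $u(z^{k})$ differ by at most $2L$.
For any cost $c\geq0$, this gives
\begin{equation}\label{eq:2}
\Lambda_{T}\geq V_{T}/2-L.
\end{equation}
By monotone convergence, $\EE V_{T}=\EE W_{T}$ for each stopping time $T$.
Also, $V_{k}-W_{k}$ is a martingale with bounded increments. Almost surely,
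such a martingale either has a finite limit or is unbounded in both directions
\cite[Theorem 4.3.1]{Dur19}. In particular, it does not tend to $-\infty$.
Together with (\ref{eq:2}), this shows that almost surely
\begin{equation}\label{eq:3}
V_{\infty}+W_{\infty}=\infty\quad\Longrightarrow\quad\Lambda_{\infty}=\infty.
\end{equation}

\begin{lemma}\label{lm:3}
For a utility of the form (\ref{eq:1}), almost surely for all $k$ and $\nu$,
$$
\phi_{\nu}(z^{0})=\ldots=\phi_{\nu}(z^{k})=0\quad\Longrightarrow\quad
\EE[\Delta_{k}\mid\mathcal{F}_{k}]\geq p_{\nu}\phi_{\nu}(z^{k+1}).
$$
\end{lemma}
{\bf Proof.}
Let $\Omega\in\mathcal{F}_{k}$ be any event on which the premise holds. Fix the
seed and all the coefficients except $\xi_{\nu}$, and compare the runs with
$\xi_{\nu}=0$ and $\xi_{\nu}=1$. If $\Omega$ occurs in one run, then by
induction both runs have the same states $z^{0},\ldots,z^{k+1}$ and the same
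values $u(z^{0}),\ldots,u(z^{k})$. Hence $\Omega$ occurs in both. The two values
of $u(z^{k+1})$ differ by $\phi_{\nu}(z^{k+1})$, so the two values of
$\Delta_{k}$ add up to at least this number. Each run has probability at least
$p_{\nu}$. Integration gives
$\EE[\Delta_{k}1_{\Omega}]\geq p_{\nu}\EE[\phi_{\nu}(z^{k+1})1_{\Omega}]$, which
suffices because $z^{k+1}$ is $\mathcal{F}_{k}$-measurable.
\QED

Fix $C^{\infty}$ functions $\chi,\tau,\beta:\mathbb{R}^{n}\to[0,1]$ with
supports in $(0,1)^{n}$ such that $\chi=1$ on the support of $\tau$, $\tau=1$ on
the support of $\beta$, and $\beta=1$ at the center of the unit cube. For a cube
$Q=y+[0,h]^{n}$, set $\tau_{Q}(x)=\tau((x-y)/h)$, and define $\chi_{Q}$ and
$\beta_{Q}$ likewise. We regard $\tau_{Q}(x)$ as the depth of $x$ in $Q$. A
trajectory {\em pierces} $Q$ when it visits the open set $\{\beta_{Q}>0\}$,
where the depth equals one.

Fix also a $C^{\infty}$ function $\psi:\mathbb{R}\to[0,1]$ that equals one on
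$[-1/2,1/2]$ and vanishes outside $(-1,1)$. Set $\psi_{l,i}(t)=\psi(t/l-i)$,
where $i\geq1$ is an integer and $l$ always denotes an integer power of two.
These functions vanish at zero, and for fixed $l$ at most two of them are
non-zero at any point. If $0\leq t'<t$, there are $l$ and $i$ such that
\begin{equation}\label{eq:4}
\frac{t-t'}{4}<l\leq\frac{t-t'}{2},\qquad\psi_{l,i}(t)=1,\qquad
\psi_{l,i}=0\ \mbox{ on }[0,t'].
\end{equation}
Indeed, choose $l$ in this range and an integer $i$ nearest to $t/l$. Then
$(i-1)l\geq t-3l/2\geq t'$.

\begin{example}\label{ex:1} {\bf (Random barriers).}
{\em Let $c\equiv0$ and $s>1$. Set $\sigma=(s-1)/2$ and choose $\gamma>0$ with
$10\gamma\sum_{l\geq1/8}l^{-\sigma}\leq1/4$. Take a dyadic cube
$S\subseteq[0,r/2]^{n}$ of side at least $r/16$ that does not contain $z^{0}$.

An $(h,N)$-family consists of $N$ dyadic cubes of side $h$ in $S$. To each of its
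cubes $Q$ we assign the numbers
$$
h_{Q}=h,\qquad m_{Q}=m=\lceil N^{1/s}\rceil,\qquad\eta_{Q}=(h/m)^{s}.
$$
We also give the cubes distinct levels $\lambda_{Q}$ from the list
$h^{s}+i(h/m)^{s}$, $i=0,\ldots,N-1$. Since $m\leq2N^{1/s}$, one family
satisfies
\begin{equation}\label{eq:5}
\sum_{Q}\eta_{Q}m_{Q}\geq2^{1-s}h^{s}N^{1/s}.
\end{equation}
Take finitely or countably many families, with different values of $h$, such
that all the cubes have disjoint interiors. Define
\begin{align*}
g_{Q}(t)&=\sin^{2}(\pi t)+\sum_{1/8\leq l\leq m_{Q}}\ \sum_{i\geq1}
\xi_{Q,l,i}\,l^{1+\sigma}\psi_{l,i}(t),\qquad 0\leq t\leq m_{Q},\\
w_{Q}(x)&=\lambda_{Q}\chi_{Q}(x)+\eta_{Q}\,g_{Q}(m_{Q}\tau_{Q}(x)),\\
u(x)&=-\sum_{i=1}^{n}[x_{i}-r/2]_{+}^{d+2}-\sum_{Q}w_{Q}(x),
\end{align*}
where the $\xi_{Q,l,i}\in\{0,1\}$ are independent and
$\Pr(\xi_{Q,l,i}=1)=\gamma l^{-\sigma}\leq1/40$.

Let us check the smoothness. If a function has bounded derivatives up to order
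$d+1$, then multiplying its argument by $\mu\geq1$ gives a function of H\"older
norm $O(\mu^{s})$. Hence the norm of
$\theta\mapsto m_{Q}^{-s}g_{Q}(m_{Q}\theta)$ on $[0,1]$ is
$$
O\Big(1+\sum_{l\geq1/8}l^{1+\sigma-s}\Big)=O(1)
$$
for all values of the coefficients. This bound survives composition with $\tau$
and rescaling to $Q$ with the factor $h_{Q}^{s}$. As
$\lambda_{Q}\leq2h_{Q}^{s}$, the functions $w_{Q}$ have uniformly bounded norms.
Their supports are disjoint, and their derivatives up to order $d$ are
$O(h_{Q}^{s-d})$. Thus their series converges uniformly with these derivatives.
At most two terms contribute to a difference at two points, so the sum also has
bounded norm.

Choose a constant $B$ with $w_{Q}\leq(B-1)h_{Q}^{s}$ for all $Q$ and all values
of the coefficients, and set
$$
u^{Q}=u+Bh_{Q}^{s}\beta_{Q}.
$$
All the functions $u$ and $u^{Q}$ belong to $H^{s}(L_{0})$ for some
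$L_{0}=L_{0}(n,s)$. We have $u\leq0$ on $X$ and $u^{Q}\geq h_{Q}^{s}$ at the
center of $Q$. We claim that, for
$0\leq\varepsilon<\min\{h_{Q}^{s},(r/2)^{d+2}\}$,
\begin{equation}\label{eq:6}
\mbox{every $\varepsilon$-solution $x$ for the utility $u^{Q}$ satisfies }
\beta_{Q}(x)>0.
\end{equation}
If $\|x\|>r$, then reducing a largest coordinate by $r/2$ gains at least
$(r/2)^{d+2}$, so $x$ is not an $\varepsilon$-solution. If $\|x\|\leq r$, then
$D(x)$ contains the center of $Q$. An $\varepsilon$-solution must then have
$u^{Q}(x)>0$, which proves (\ref{eq:6}).

Finally, call an interval $[q,q+1]$, $q=0,\ldots,m_{Q}-1$, clean for $Q$ if
$\xi_{Q,l,i}=0$ whenever $\psi_{l,i}$ is not identically zero on it. For each
$l$ there are at most ten such indices $i$. By the choice of $\gamma$, the
number $Z_{Q}$ of clean intervals satisfies
\begin{equation}\label{eq:7}
\EE Z_{Q}\geq3m_{Q}/4.
\end{equation}}
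\end{example}

\begin{lemma}\label{lm:4}
Let any strategy be applied to the random utility $u$ of Example \ref{ex:1}.
Then almost surely, for all $T\leq\infty$,
$$
\sum_{Q\ {\rm pierced\ by\ time}\ T}\eta_{Q}Z_{Q}\leq4V_{T}+\frac{36}{\gamma}W_{T}.
$$
\end{lemma}
{\bf Proof.}
By monotonicity, it suffices to take $T$ finite. For a cube $Q$, consider the
record depths
$$
t_{k}=m_{Q}\max_{0\leq i\leq k}\tau_{Q}(z^{i}),\qquad t_{0}=0.
$$
Call a move $k<T$ {\em long} for $Q$ if $t_{k+1}-t_{k}>1/4$, and let $J_{Q}$ be
the sum of $t_{k+1}-t_{k}$ over these moves.

\textit{Step 1: We have $\sum_{Q}\eta_{Q}J_{Q}\leq4W_{T}/\gamma$.} \\
For a long move, take $l$ and $i$ from (\ref{eq:4}) with $t'=t_{k}$ and
$t=t_{k+1}$. Then $1/8\leq l\leq m_{Q}$. The function
$\eta_{Q}l^{1+\sigma}\psi_{l,i}(m_{Q}\tau_{Q}(\cdot))$ vanishes at
$z^{0},\ldots,z^{k}$ and equals $\eta_{Q}l^{1+\sigma}$ at $z^{k+1}$. Lemma
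\ref{lm:3} gives
$$
\EE[\Delta_{k}\mid\mathcal{F}_{k}]\geq\gamma\eta_{Q}l\geq
\gamma\eta_{Q}(t_{k+1}-t_{k})/4.
$$
A move is long for at most one cube, so these inequalities can be added.

\textit{Step 2: If $Q$ is pierced by time $T$, then the sequence
$u(z^{0}),\ldots,u(z^{T})$ crosses the interval
$$
I_{Q}=(-\lambda_{Q}-3\eta_{Q}/4,\ -\lambda_{Q}-\eta_{Q}/2)
$$
upwards at least $Z_{Q}-9J_{Q}$ times.} \\
A gap $(t_{k},t_{k+1})$ of length $\delta>1/4$ meets at most
$\delta+2\leq9\delta$ of the intervals $[q,q+1]$. Hence at least $Z_{Q}-9J_{Q}$
clean intervals meet no such gap. Let $[q,q+1]$ be one of them. Since
$t_{T}=m_{Q}$, each of the intervals $[q+3/8,q+5/8]$ and $[q+3/4,q+1]$ contains
a record depth. When such a record $t$ is first attained, the utility equals
$-\lambda_{Q}-\eta_{Q}\sin^{2}(\pi t)$. We have $\sin^{2}(\pi t)>3/4$ on the
first interval and $\sin^{2}(\pi t)\leq1/2$ on the second. This gives an upward
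crossing of $I_{Q}$. Different values of $q$ give disjoint periods of time.

\textit{Step 3: The crossings for different cubes add up.} \\
The intervals $I_{Q}$ of an $(h,N)$-family are disjoint and lie in
$(-2h^{s},-h^{s})$. These larger intervals are disjoint for different dyadic
$h$. Therefore $\Delta_{k}$ is at least the total length of the parts of all the
$I_{Q}$ lying between $u(z^{k})$ and $u(z^{k+1})$. Summing over $k$ and using
Step 2, we obtain
$$
V_{T}\geq\sum_{Q\ {\rm pierced\ by\ time}\ T}\frac{\eta_{Q}}{4}(Z_{Q}-9J_{Q}).
$$
Together with Step 1, this proves the lemma.
\QED

\begin{theorem}\label{thm:2}
Let {\bf (H1)}--{\bf (H2)} hold with $c\equiv0$, $n\geq2$, and
$0<s\leq\sqrt n$. Then for each reliable strategy there is $u\in H^{s}(L)$ such
that $\Lambda_{\infty}=\infty$ almost surely.
\end{theorem}
{\bf Proof.}
The ball $H^{s}(L)$ contains $H^{\sqrt n}(L')$ for some $L'>0$, so we may take
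$s=\sqrt n>1$. Multiplying the utility by a positive constant preserves the
solutions and multiplies the loss by this constant. Hence we may also take
$L=L_{0}$.

In Example \ref{ex:1}, use the $(2^{-j},N_{j})$-families with
$N_{j}=\lfloor j^{-s}2^{nj}\rfloor$, $j\geq j_{1}$. For large $j_{1}$, their
total volume is at most $\sum_{j\geq j_{1}}j^{-s}<{\rm vol}\,S$. The cubes can
thus be chosen in order of decreasing size, because the unused part of $S$
always consists of dyadic cubes of the current size. By (\ref{eq:5}) and the
equality $s=n/s$,
$$
\sum_{Q}\eta_{Q}m_{Q}\geq\frac1C\sum_{j\geq j_{1}}\frac1j=\infty.
$$
The variables $\eta_{Q}Z_{Q}$ are independent and take values in $[0,1]$. By
(\ref{eq:7}), their expectations have an infinite sum. Hence
$\sum_{Q}\eta_{Q}Z_{Q}=\infty$ almost surely.

Fix the coefficients and a cube $Q$. By reliability and (\ref{eq:6}), the run on
$u^{Q}$ almost surely has a limit point in the open set $\{\beta_{Q}>0\}$, so it
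pierces $Q$. With the same seed, the runs on $u$ and $u^{Q}$ have the same
states up to and including the first visit to this set. Therefore the run on $u$
pierces all the cubes almost surely.

Lemma \ref{lm:4} and (\ref{eq:3}) now give $\Lambda_{\infty}=\infty$ for almost
all pairs of coefficients and seeds. By Fubini's theorem, almost every
realization of $u$ has the required property.
\QED

The same example shows that the order in Theorem \ref{thm:1} (ii) is exact.

\begin{theorem}\label{thm:3}
Let {\bf (H1)}--{\bf (H2)} hold with $c\equiv0$ and $1<s<\sqrt n$, and let
$\varepsilon>0$ be sufficiently small in terms of $n,s,L,r$. Suppose that a
strategy visits an $\varepsilon$-solution almost surely for each
$u\in H^{s}(L)$. Then, for some such utility, its expected loss up to the first
of these visits is at least $\varepsilon^{1-n/s^{2}}/C$.
\end{theorem}
{\bf Proof.}
After scaling $u$ and $\varepsilon$, we can take $L=L_{0}$. Choose a dyadic $h$
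with $\varepsilon<h^{s}\leq2^{s}\varepsilon$. In Example \ref{ex:1}, use the
single family of all the $N=h^{-n}{\rm vol}\,S$ dyadic cubes of side $h$ in $S$.
For small $\varepsilon$, the number $N$ is even and (\ref{eq:6}) applies. Write
$m=m_{Q}$ and $\eta=\eta_{Q}$.

As in the previous proof, the run on $u$ pierces all the cubes almost surely.
Let $T$ be the first time when it has pierced $N/2$ of them. By (\ref{eq:7}),
the expected number of intervals that are not clean, counted over all the cubes,
is at most $Nm/4$. Since $\EE V_{T}=\EE W_{T}$, Lemma \ref{lm:4} and
(\ref{eq:5}) yield
$$
(4+36/\gamma)\,\EE V_{T}\geq\eta\,(Nm/2-Nm/4)\geq h^{s-n/s}/C.
$$
Now choose $Q$ uniformly and independently of the coefficients and the seed.
Given the run on $u$, this cube is not pierced by time $T$ with probability
$1/2$. In that case the run on $u^{Q}$ has the same states and values up to time
$T$, and by (\ref{eq:6}) it has not yet visited an $\varepsilon$-solution. By
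(\ref{eq:2}), its average loss up to the first such visit is at least
$$
\frac12\EE\Lambda_{T}\geq h^{s-n/s}/C-L.
$$
Since $s-n/s<0$, this is at least $\varepsilon^{1-n/s^{2}}/C$ for small
$\varepsilon$. Some fixed realization of $u^{Q}$ attains at least the average.
\QED

\begin{remark}\label{rm:1}
For $1<s\leq\sqrt n$ and free moves, Theorems \ref{thm:1} and \ref{thm:2}
separate the two kinds of error conditions in \cite{Kon20}. A reliable strategy
can make its over-estimates tend to zero for every utility in the ball, but it
cannot make them summable for every such utility.
\end{remark}

\section{Modification for Metric Costs}\label{sc:5}

Let us now take $c(x,y)=\|x-y\|$, the basic example of the costs allowed by
condition (C3) of \cite{Kon20}. The solutions of {\bf (P)} are then Ekeland
points \cite{Eke74} relative to their trust regions. A distant state matters
only if it is much better than the current one, so the search can be confined to
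shrinking boxes. This lowers the critical smoothness.

\begin{theorem}\label{thm:4}
Let {\bf (H1)}--{\bf (H2)} hold with $c(x,y)=\|x-y\|$ and $n\geq1$.

(i) If $s>n/(n+1)$, there is a deterministic strategy whose trajectory converges
to a solution of {\bf (P)} and satisfies $\Lambda_{\infty}\leq C$ for each
$u\in H^{s}(L)$.

(ii) If $0<s\leq n/(n+1)$ and $L$ is sufficiently large in terms of $n$ and $s$,
then for each reliable strategy there is $u\in H^{s}(L)$ such that
$\Lambda_{\infty}=\infty$ almost surely.
\end{theorem}
{\bf Proof.}
Steps 1--2 prove (i) by a grid version of the scheme in \cite{BP87}, and Steps
3--4 prove (ii). In (i) we may suppose that $s\leq1$, since
$H^{s}(L)\subseteq H^{1}(nL)$ for $s>1$.

\textit{Step 1: Construction of a strategy with bounded loss.} \\
For $j\geq0$, set
$$
\delta_{j}=2^{1-j}L,\quad\mu_{j}=\frac{1}{(j+1)(j+2)},\quad
R_{j}=\frac{\delta_{j}}{\mu_{j}},\quad
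\rho_{j}=\min\Big\{r,\Big(\frac{\delta_{j+1}}{L+1}\Big)^{1/s}\Big\}.
$$
Then $\sum_{j}\mu_{j}=1$. Starting from $x^{0}=z^{0}$, we construct states
$x^{j}$ such that
\begin{equation}\label{eq:8}
\Phi_{j}(x^{j})\geq\max_{X}\Phi_{j}-\delta_{j},\quad\mbox{where}\quad
\Phi_{j}(x)=u(x)-\sum_{i<j}\mu_{i}\|x-x^{i}\|.
\end{equation}
This holds for $j=0$. If it holds for $j$, then every maximizer $y$ of
$\Phi_{j+1}$ satisfies
$\mu_{j}\|y-x^{j}\|\leq\Phi_{j}(y)-\Phi_{j}(x^{j})\leq\delta_{j}$. It therefore
lies in the box $\{y\in X\mid\|y-x^{j}\|\leq R_{j}\}$.

Visit all the nodes of the grid $x^{j}+\rho_{j}\mathbb{Z}^{n}$ in this box, and
then go to a node $x^{j+1}$ with the largest value of $\Phi_{j+1}$. This takes
at most $2(1+2R_{j}/\rho_{j})^{n}$ moves between neighboring nodes. Each point
of the box is within distance $\rho_{j}$ of a node, and $\Phi_{j+1}$ has
H\"older constant at most $L+1$. Hence (\ref{eq:8}) holds for $j+1$.

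Each move loses at most $(L+1)\rho_{j}^{s}\leq\delta_{j+1}$. The stage thus
loses at most
$$
C(j+2)^{2n}\,2^{-j(n+1-n/s)},
$$
and these bounds are summable for $s>n/(n+1)$.

\textit{Step 2: The trajectory converges to a solution.} \\
Since $\sum_{j}R_{j}<\infty$, the states $x^{j}$ and the whole trajectory
converge to a point $\bar x$. The functions $\Phi_{j}$ converge uniformly, and
by (\ref{eq:8}) their limit attains its maximum at $\bar x$. For each $y\in X$,
it follows that
$$
u(y)-u(\bar x)\leq\sum_{j}\mu_{j}\big(\|y-x^{j}\|-\|\bar x-x^{j}\|\big)
\leq\|y-\bar x\|.
$$

\textit{Step 3: Construction of a utility whose cubes must all be pierced.} \\
Let $s\leq n/(n+1)$. Let $R$ run through all the sufficiently small powers of
two, so that $2R<r$ and $z^{0}\notin[R,2R]^{n}$. In $[R,2R]^{n}$, place
$\lfloor R^{1-1/s}\rfloor^{n}$ cubes $Q$ of side $R^{1/s}$ with disjoint
interiors, and write $R_{Q}=R$. In place of the functions of Example
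\ref{ex:1}, take
$$
g_{Q}(t)=\sum_{l\leq1}\sum_{i\geq1}\xi_{Q,l,i}\,l^{s}\psi_{l,i}(t),\qquad
u(x)=-2\|x\|-\sum_{Q}R_{Q}\,g_{Q}(\tau_{Q}(x)),
$$
with independent coefficients equal to $0$ or $1$ with probability $1/2$. Since
$s<1$,
$$
|g_{Q}(t)-g_{Q}(t')|=O\Big(\sum_{l\leq1}l^{s}\min\{1,|t-t'|/l\}\Big)
=O(|t-t'|^{s}).
$$
Set $u^{Q}=u+BR_{Q}\beta_{Q}$, with a constant $B$ so large that
$u^{Q}>2R_{Q}$ at the center of $Q$. As in Example \ref{ex:1}, all the functions
$u$ and $u^{Q}$ belong to $H^{s}(L)$ when $L$ is large in terms of $n$ and $s$.

No point $x$ with $\beta_{Q}(x)=0$ is a solution for $u^{Q}$. Indeed, the pure
expenses are negative for the move to the center of $Q$ if $x=0$, for the move
to the origin if $0<\|x\|\leq r$, and for a short move towards the origin if
$\|x\|>r$. Comparing the runs on $u$ and $u^{Q}$ as in Theorem \ref{thm:2}, we
conclude that a reliable strategy applied to $u$ pierces all the cubes almost
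surely.

\textit{Step 4: The loss is infinite.} \\
Suppose that move $k$ raises the record value of $\tau_{Q}$ by
$\delta\in(0,1]$. By (\ref{eq:4}) and Lemma \ref{lm:3},
$$
\EE[\Delta_{k}\mid\mathcal{F}_{k}]\geq R_{Q}(\delta/4)^{s}/2\geq R_{Q}\delta/8.
$$
For each cube these increments add up to one, and each move raises the record of
at most one cube. Since $n+1-n/s\leq0$, we obtain almost surely
$$
W_{\infty}\geq\frac18\sum_{Q}R_{Q}\geq2^{-n-3}\sum_{R}R^{n+1-n/s}=\infty.
$$
Assertion (ii) follows from (\ref{eq:3}) and Fubini's theorem.
\QED

\section{Conclusions}

We determined when training can produce summable over-estimates on the way to a
true relative optimum, for known H\"older balls on a cube and trust regions of a
fixed radius. With free moves in dimension $n\geq2$, the exact condition is
$s>\sqrt n$, and for $1<s<\sqrt n$ the optimal loss at accuracy $\varepsilon$
has order $\varepsilon^{1-n/s^{2}}$. With costs equal to the distance and a
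large H\"older constant, the condition is $s>n/(n+1)$. At and below these
thresholds, no descent rule or training procedure can guarantee summability. We
have not determined the exact growth of the loss at $s=\sqrt n$, nor the
thresholds for other costs, such as quadratic ones.

\end{document}
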